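# Half of the Optimism: Locating and Removing the Factor of Two in Misspecified Linear Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** For responses bounded by $m$ and arbitrary $d$-dimensional covariates, the best known bound on the expected excess squared error over linear predictors is $2m^2d/(n+1)$, due to Forster and Warmuth (2002). This is twice the lower bound. The same factor separates the known misspecified and well-specified risks of the Gaussian linear model under logarithmic loss. We trace this factor to the sample optimality gap, one of the two parts of the bias in the Optimizer's Information Criterion, which leave-one-out arguments discard. We recover that part in finite samples by showing that two observations interact in the hat matrix through a positive semidefinite kernel.

It follows that the unmodified Vovk–Azoury–Warmuth predictor has excess risk at most $\frac54m^2d/(n+1)$ for every distribution. It attains the exact minimax value $(1+o(1))m^2d/n$ under a Lindeberg condition that every fixed square-integrable covariate law satisfies. Under logarithmic loss, misspecification is free to first order whenever the well-specified risk has its classical value $d/(2n)$. The finite-sample worst-case constant for squared loss is narrowed to $[1,5/4]$ but not determined.

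## 1. Introduction

We study prediction of a response $Y\in\mathbb R$ from a covariate $X\in\mathbb R^d$. The joint law is unknown, and we observe $n$ independent copies $\mathcal D_n=\{(X_i,Y_i)\}_{i=1}^n$. Write $R(g)=\mathbb E(Y-g(X))^2$ for the risk of a function $g$, and $R(w)$ for the risk of $x\mapsto w^\top x$. A data-driven predictor $\hat g$ is judged by its expected excess risk

$$
\mathcal E(\hat g):=\mathbb E_{\mathcal D_n}R(\hat g)-\inf_{w\in\mathbb R^d}R(w).
$$

The regression function need not be linear, and neither need $\hat g$.

Suppose $|Y|\le m$. If $\Sigma=\mathbb E XX^\top$ is known, the projection estimator $\Sigma^{-1}n^{-1}\sum_iX_iY_i$ has excess risk at most $m^2d/n$ (see Tsybakov 2003). If nothing is known about the covariates, no procedure that outputs a linear function is even uniformly consistent (Shamir 2015, Mourtada et al. 2021). Forster and Warmuth (2002) found a nonlinear predictor that satisfies, for every distribution,

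$$
\mathcal E(\hat g_{\rm FW})\le\frac{2m^2d}{n+1}.\tag{1}
$$

To our knowledge, (1) is still the best distribution-free bound, while the known lower bounds reach only half of it. Mourtada and Gaïffas (2022) met the same gap in conditional density estimation. Their bound for the misspecified Gaussian linear model is exactly twice the well-specified minimax risk. Our goal is to decide whether this factor of two is a real price of misspecification.

Our starting point is the Optimizer's Information Criterion (OIC) of Iyengar et al. (2023), which was developed to evaluate data-driven decisions. It splits the optimism of an in-sample estimate into two parts:

- The *true optimality gap* is the excess risk.
- The *sample optimality gap* is the amount by which the fitted decision beats the best decision on the data.

OIC expresses their total as a double sum of gradients against influence functions. Only the diagonal survives, and it measures the influence of each observation on itself. For smooth empirical optimization the two gaps are asymptotically equal.

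The proof of (1) bounds the whole optimism and then drops the sample gap, which explains the factor of two. To keep that gap we need a lower bound on it for every distribution and every $n$. An asymptotic expansion cannot supply one, because single observations may have leverage close to one.

### 1.1. Our Contributions

We keep the double sum behind OIC, but with the empirical Hessian, so that it is exact. Its off-diagonal terms then no longer have mean zero. We prove that their mean is nonnegative (Lemma 1). Hence the expected sample gap of least squares always dominates its self-influence term (Corollary 1).

We apply this to the predictor of Vovk (2001) and Azoury and Warmuth (2001), abbreviated VAW, with no regularization, clipping or averaging. Its excess risk is at most $\frac54m^2d/(n+1)$ for every distribution (Theorem 1). Under a Lindeberg condition its constant is $1+o(1)$, and no predictor does better even if it knows the covariate law (Theorem 2). These results are in Section 2.

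Section 3 removes the factor of two under logarithmic loss (Theorem 3). Section 4 relates the results to earlier work. Section 5 shows by example that the worst-case constant of $\hat g_{\rm FW}$ is at least $4/3$, so no sharper analysis of that predictor could give our bound. Proofs are in the appendices.

### 1.2. Comparison with Benchmark Predictors

Table 1 lists the constants multiplying $m^2d/n$.

**Table 1.** Constants for four predictors. Bold entries are proved here.

| | Least squares | Projection | Forster–Warmuth | VAW |
|---|---|---|---|---|
| Needs $\Sigma$ | no | yes | no | no |
| Upper bound for all laws and all $n$ | none | 1 | 2 | **5/4** |
| Worst limit over fixed square-integrable laws | unbounded | 1 | **at least 4/3** | **1** |

**Notation.** Let $N=n+1$, and let $(X_N,Y_N)$ be an independent test point. Let $\mathbf X$ be the $N\times d$ matrix with rows $X_i^\top$, and let $H$ be the orthogonal projection of $\mathbb R^N$ onto its column space. The leverages are $h_i=H_{ii}$. Inside expectations we write $(X,Y,h)$ for $(X_N,Y_N,h_N)$. Since $H$ is a projection of rank at most $d$,

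$$
|H_{ij}|\le\sqrt{h_ih_j},\qquad \sum_{j\ne i}H_{ij}^2=h_i(1-h_i),\qquad \mathbb Eh\le d/N.\tag{2}
$$

The symbol $A^+$ denotes the pseudoinverse of $A$.

## 2. Main Results

**Assumption 1 (Response Scale).** $\mathbb E[Y^2\mid X]\le m^2$ almost surely.

This includes the case $|Y|\le m$ and places no restriction on $X$.

**Definition 1 (Predictors).** Let $S=\sum_{i\le n}X_iX_i^\top$ and $h(x)=x^\top(S+xx^\top)^+x$. The VAW and Forster–Warmuth predictors are

$$
\hat g_{\rm V}(x)=x^\top(S+xx^\top)^+\sum_{i\le n}X_iY_i,\qquad \hat g_{\rm FW}(x)=(1-h(x))\,\hat g_{\rm V}(x).
$$

When $S$ is invertible, let $\hat w$ be the least squares coefficient and put $\hat g_c(x)=(1-h(x))^c\,\hat w^\top x$. The choices $c=0,1,2$ give least squares, $\hat g_{\rm V}$ and $\hat g_{\rm FW}$.

**Theorem 1 (Distribution-Free Bound).** *For every $n\ge1$ and every law with $\mathbb EY^2<\infty$,*

$$
\mathcal E(\hat g_{\rm V})\le\mathbb E\big[\big(h+h^2(1-h)\big)Y^2\big].\tag{3}
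$$

*In particular, under Assumption 1,*

$$
\mathcal E(\hat g_{\rm V})\le\frac54\cdot\frac{m^2d}{n+1}.
$$

The second term in (3) is negligible when leverages are small. The next definition gives a condition for this in terms of the population.

**Definition 2 (Lindeberg Index).** Suppose $\Sigma=\mathbb EXX^\top$ is finite and invertible. Put $\kappa=X^\top\Sigma^{-1}X$ and

$$
\Lambda:=\frac1d\,\mathbb E\big[\kappa\min(1,\kappa/N)\big]\in(0,1].
$$

Invertibility costs nothing, since we may restrict to the span of the support of $X$. For every fixed square-integrable law, $\Lambda\to0$ by dominated convergence. If the law varies with $n$ and $\mathbb E\kappa^2=O(d^2)$, then $\Lambda=O(d/n)$. No small-ball or subgaussian condition is involved.

**Theorem 2 (Exact Minimax Constant).** *Fix a covariate law as in Definition 2.*

1. *For every conditional law satisfying Assumption 1, $\mathcal E(\hat g_{\rm V})\le(1+16\Lambda)\,m^2d/N$.*
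2. *For every predictor $\hat g$, which may depend on the covariate law, the supremum of $\mathcal E(\hat g)$ over conditional laws with $Y\in\{-m,m\}$ is at least $(1-14\Lambda^{1/4})\,m^2d/N$.*

*Thus, along any sequence with $\Lambda\to0$, the minimax excess risk is $(1+o(1))m^2d/n$, and VAW attains it without knowing $m$ or the covariate law.*

Theorem 1 rests on two lemmas. The first is where independence is used, beyond mere exchangeability.

**Lemma 1 (Pairwise Positivity).** *Let $a_i=a(X_i,Y_i)$ and $b_i=b(X_i,Y_i)$ for integrable functions $a$ and $b$. For $i\ne j$,*

$$
\mathbb E\big[H_{ij}(a_i+h_ib_i)(a_j+h_jb_j)+H_{ij}^3b_ib_j\big]\ge0.
$$

For the second, fix $w$ and define vectors in $\mathbb R^N$ by

$$
y=(Y_i)_{i\le N},\qquad f=\mathbf Xw,\qquad e=y-f,\qquad \delta=(h_iY_i)_{i\le N},\qquad z=e+\delta.
$$

The $i$th coordinate of $\hat y:=Hy-\delta$ is $\sum_{j\ne i}H_{ij}Y_j$. This is the VAW prediction at $X_i$ from the other $n$ observations.

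**Lemma 2 (Exact Decomposition).** *For every sample,*

$$
\|y-\hat y\|^2-\|e\|^2=\sum_ih_iY_i^2-\sum_ih_i(f_i-h_iY_i)^2-\|(I-H)\delta\|^2-\sum_{i\ne j}H_{ij}z_iz_j.\tag{4}
$$

We now outline how the lemmas combine. The first term of (4) has mean at most $m^2d$, and the next two are nonpositive. By Lemma 1, the mean of the last term is at most that of $\sum_{i\ne j}H_{ij}^3Y_iY_j$. This cubic sum gives the second term of (3).

### 2.1. Unpacking the Bound

Let $w$ minimize $R$. For squared loss, the gradient at observation $i$ is $-2e_iX_i$, and the influence function of least squares at observation $j$ is $\Sigma^{-1}X_je_j$. The double sum in the derivation of OIC is therefore

$$
\frac2{N^2}\sum_{i,j}e_i\,X_i^\top\Sigma^{-1}X_j\,e_j.
$$

Its off-diagonal terms have mean zero. Replacing $\Sigma$ by its empirical counterpart turns the sum into $2\|He\|^2/N$, which is exactly twice the sample optimality gap. Lemma 1 with $b=0$ shows that the off-diagonal terms can then only increase its mean.

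**Corollary 1 (Sample Gap Dominates Self-Influence).** *If $\mathbb EY^2<\infty$ and $R(w)<\infty$, then*

$$
R(w)-\frac1N\mathbb E\|(I-H)y\|^2=\frac1N\mathbb E\|He\|^2\ge\mathbb E\big[h\,(Y-w^\top X)^2\big].
$$

This also explains the choice of predictor. To first order in the leverages, the leave-one-out loss of VAW exceeds the residual sum of squares by $2\sum_ih_ie_iY_i$. The sample gap returns $\sum_ih_ie_i^2$. What remains is

$$
\sum_ih_i(2e_iY_i-e_i^2)=\sum_ih_i(Y_i^2-f_i^2)\le\sum_ih_iY_i^2.
$$

Lemma 2 is the exact form of this calculation.

## 3. Generalizations

### 3.1. Conditional Density Estimation

Consider the model $\{\mathcal N(w^\top x,1):w\in\mathbb R^d\}$ under logarithmic loss. Write $\mathcal E_{\log}$ for the expected excess risk over this model. The response may have any law with $\mathbb EY^2<\infty$, and Assumption 1 is not imposed.

**Assumption 2 (Nondegenerate Covariates).** $X$ is square-integrable, its law gives no mass to any hyperplane through the origin, and $n\ge d$.

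Mourtada and Gaïffas (2022) showed that the minimax risk in the well-specified case is $\frac12\mathbb E[-\log(1-h)]$. They also showed that their sample minmax predictor $\mathcal N(\hat w^\top x,(1-h(x))^{-2})$ has at most twice this risk for every response law. We keep its mean and spend the sample gap on reducing its variance.

**Definition 3 (Variance-Corrected Predictor).** For $\tau\in(0,1]$, let $\hat p_\tau(\cdot\mid x)$ be the Gaussian law with mean $\hat w^\top x$ and variance

$$
\sigma_\tau^2(x)=\frac1{(1-h(x))^2\,\big(1+\omega_\tau(h(x))\big)},\qquad \omega_\tau(s)=\frac{\tau(1-\tau)s}{\tau+(1-\tau)s}.
$$

The choice $\tau=1$ gives the sample minmax predictor.

**Theorem 3 (Logarithmic Loss).** *Suppose Assumption 2 holds, and define $\gamma\ge0$ by $\mathbb E[-\log(1-h)]=(1+\gamma)d/N$. For every square-integrable response,*

$$
\mathcal E_{\log}(\hat p_\tau)\le\mathbb E\Big[-\log(1-h)-\tfrac12\log\big(1+\omega_\tau(h)\big)\Big]\le\Big(1+2\gamma+\tau+\frac{2\gamma}{\tau}\Big)\frac d{2N}.
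$$

*If $\gamma\le1/2$, the choice $\tau=\sqrt{2\gamma}$ gives the bound $(1+\sqrt{2\gamma})^2\,d/(2N)$.*

For $\tau<1$, the first bound strictly improves that of Mourtada and Gaïffas whenever theirs is finite. Whenever $\gamma\to0$, the misspecified and well-specified minimax risks are asymptotically equal.

**Example 1 (Gaussian Covariates).** For centered Gaussian covariates and $n>d+1$, the inverse Wishart mean gives $\mathbb E[h/(1-h)]=d/(n-d-1)$. Hence $\gamma\le(d+2)/(n-d-1)$. If $d=o(n)$ and $\tau=\sqrt{d/n}$, the excess risk is at most $(1+O(\sqrt{d/n}))\,d/(2n)$, uniformly over response laws.

### 3.2. Vector Responses and Series Regression

Bound (3) is additive over the coordinates of a vector response. Theorem 1 and Theorem 2(1) therefore hold for squared Euclidean loss when $\mathbb E[\|Y\|^2\mid X]\le m^2$. For the multiclass Brier score, the bound does not depend on the number of classes.

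We may also take $X$ to be a vector of $d$ basis functions of a raw covariate. If $g^*$ is the regression function and $\mathcal F$ is the span of the basis, Theorem 1 reads

$$
\mathbb E\|\hat g_{\rm V}-g^*\|_{L^2}^2\le\inf_{g\in\mathcal F}\|g-g^*\|_{L^2}^2+\frac{5m^2d}{4(n+1)}.
$$

## 4. Comparison with Existing Methods

### 4.1. Leave-One-Out Bounds

Forster and Warmuth (2002) and Mourtada and Gaïffas (2022) both compare a leave-one-out loss with the best fit to all $N$ observations. They then bound the mean loss of that fit by the best population risk. Mourtada et al. (2021) established the rate $m^2d/n$ under Assumption 1.

If leverages are retained, the Forster–Warmuth argument gives $\mathbb E[(2h-h^2)Y^2]$. The right side of (3) is smaller by exactly $\mathbb E[h(1-h)^2Y^2]$. The symmetrization over the test point that we use comes from this line of work. The new step is Lemma 1.

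### 4.2. Least Squares and Information Criteria

The asymptotic equality of the two gaps goes back to Akaike (1974) and Takeuchi (1976). It also underlies the slope heuristics (Arlot 2019), and Saumard (2012) proved nonasymptotic versions under boundedness and structural conditions on the basis. Corollary 1 is one-sided, but it holds for every $n$ and every covariate law.

Watanabe (2010) obtained the value $d/(2n)$ for Bayesian prediction under a fixed, regular, misspecified law. Theorem 3 differs in being uniform over response laws.

Least squares itself can have a much larger constant under misspecification (Vaškevičius and Zhivotovskiy 2023). Section 5 shows this already for $d=1$.

### 4.3. Online Regression

VAW was designed to control cumulative regret (Vovk 2001, Azoury and Warmuth 2001), and Gaillard et al. (2019) studied its unregularized form. The standard conversion of such results to risk bounds averages the iterates and loses a logarithmic factor. Theorem 1 applies to the last iterate and loses no such factor.

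### 4.4. Summary and Further Discussions

The factor of two is not a price of misspecification. For squared loss it is excluded for all distributions, and the exact constant is one whenever $\Lambda\to0$. For logarithmic loss, the ratio of the two minimax risks tends to one whenever $\gamma\to0$.

We do not determine the smallest $C$ for which some predictor guarantees $Cm^2d/(n+1)$ for all laws, $n$ and $d$. Theorems 1 and 2 give $1\le C\le5/4$. The next section shows that proving $C=1$ would require a predictor other than VAW. All our guarantees are in expectation.

## 5. Worked Example

**Proposition 1 (Expansions in One Dimension).** *Suppose $d=1$, $X$ takes finitely many positive values, and $Y\in\{-1,1\}$. Let $w^*$ minimize $R$, and put $f=w^*X$, $e=Y-f$ and $\kappa=X^2/\mathbb EX^2$.*

1. *For each $c\ge0$, $\;n\,\mathcal E(\hat g_c)\to\mathbb E[\kappa(e^2+2c\,ef)]$.*
2. *If $w^*=0$, then*

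$$
N\mathcal E(\hat g_{\rm V})=1+\frac1N\left(\frac{2(\mathbb EX^3Y)^2}{(\mathbb EX^2)^3}-\mathbb E\kappa^2\right)+o(1/N).
$$

Fix $w_0<1$ and a small $q>0$. Let $(X,Y)=(1,1)$ with probability $q$, and let $(X,Y)=\big((1-w_0)q/(1-q),\,-1\big)$ otherwise. Then $\mathbb EXY=w_0q$ and $\mathbb EX^2=q(1+O(q))$.

As $q\to0$, we have $w^*\to w_0$, and the second atom contributes $O(q)$ to $\mathbb E\kappa$. The limit in part 1 therefore tends to

$$
1+2(c-1)w_0-(2c-1)w_0^2.
$$

For $c=0$ this is unbounded in $w_0$. For $c=2$ it equals $4/3$ at $w_0=1/3$. It stays at most one for all $w_0$ only if $c=1$.

Now take $w_0=0$. As $q\to0$, both $\mathbb E\kappa^2$ and the coefficient of $1/N$ in part 2 equal $(1+o(1))/q$. For fixed $q$, multiplying the right side of (3) by $N$ gives $1+\mathbb E\kappa^2/N+o(1/N)$. Thus VAW can exceed $m^2d/(n+1)$, and the coefficient of the second term in (3) cannot be reduced.

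## References

Akaike H (1974) A new look at the statistical model identification. *IEEE Trans. Automatic Control* 19.

Arlot S (2019) Minimal penalties and the slope heuristics: a survey. arXiv:1901.07277.

Azoury KS, Warmuth MK (2001) Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning* 43.

Forster J, Warmuth MK (2002) Relative expected instantaneous loss bounds. *J. Computer and System Sciences* 64.

Gaillard P, Gerchinovitz S, Huard M, Stoltz G (2019) Uniform regret bounds over $\mathbb R^d$ for the sequential linear regression problem with the square loss. *Algorithmic Learning Theory*.

Gill RD, Levit BY (1995) Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Iyengar G, Lam H, Wang T (2023) Optimizer's information criterion: dissecting and correcting bias in data-driven optimization. arXiv:2306.10081.

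Mourtada J, Gaïffas S (2022) An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *J. Machine Learning Research* 23.

Mourtada J, Vaškevičius T, Zhivotovskiy N (2021) Distribution-free robust linear regression. *Mathematical Statistics and Learning* 4.

Saumard A (2012) Optimal upper and lower bounds for the true and empirical excess risks in heteroscedastic least-squares regression. *Electronic J. Statistics* 6.

Schoenberg IJ (1942) Positive definite functions on spheres. *Duke Math. J.* 9.

Shamir O (2015) The sample complexity of learning linear predictors with the squared loss. *J. Machine Learning Research* 16.

Takeuchi K (1976) Distribution of information statistics and a criterion of model fitting. *Suri-Kagaku* 153.

Tsybakov AB (2003) Optimal rates of aggregation. *Conference on Learning Theory*.

Vaškevičius T, Zhivotovskiy N (2023) Suboptimality of constrained least squares and improvements via non-linear predictors. *Bernoulli* 29.

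Vovk V (2001) Competitive on-line statistics. *International Statistical Review* 69.

Watanabe S (2010) Equations of states in statistical learning for an unrealizable and regular case. *IEICE Trans. Fundamentals* E93-A.

# Appendices

## A. Proofs in Section 2

### A.1. Proofs of Lemma 1 and Corollary 1

We use the classical fact that powers of an inner product are positive semidefinite kernels (Schoenberg 1942).

**Step 1: Reduction to a two-point kernel.** For $\lambda>0$, let $H^\lambda=\mathbf X(\mathbf X^\top\mathbf X+\lambda I)^{-1}\mathbf X^\top$. Its entries lie in $[-1,1]$ and converge to those of $H$ as $\lambda\downarrow0$. By independence, $(|a_i|+|b_i|)(|a_j|+|b_j|)$ is integrable. By dominated convergence, it suffices to prove the inequality for $H^\lambda$, which we denote by $H$ in Steps 1–3.

Condition on all observations other than $i$ and $j$, and put $A=\lambda I+\sum_{l\ne i,j}X_lX_l^\top$. For $l\in\{i,j\}$, define

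$$
\alpha_l=(1+X_l^\top A^{-1}X_l)^{-1},\qquad u_l=\sqrt{\alpha_l}\,A^{-1/2}X_l,\qquad t=\langle u_i,u_j\rangle.
$$

Then $\|u_l\|^2=1-\alpha_l<1$, so $|t|<1$.

Let $G$ be the $2\times2$ matrix with entries $X_l^\top A^{-1}X_{l'}$ for $l,l'\in\{i,j\}$. By the Woodbury identity, the corresponding block of $H$ is $I-(I+G)^{-1}$. Since $\det(I+G)=(1-t^2)/(\alpha_i\alpha_j)$, we obtain

$$
H_{ij}=\frac{t\sqrt{\alpha_i\alpha_j}}{1-t^2},\qquad 1-h_l=\frac{\alpha_l}{1-t^2}.\tag{5}
$$

**Step 2: Series expansion.** For integers $k\ge1$, set

$$
\pi_k=(1-t^2)t^{2k-2},\qquad \psi_{l,k}=a_l+(1-k\alpha_l)b_l.
$$

The geometric law $(\pi_k)$ has mean $1/(1-t^2)$ and variance $t^2/(1-t^2)^2$. By (5), the mean of $\psi_{l,k}$ under this law is $a_l+h_lb_l$, and the covariance of $\psi_{i,k}$ and $\psi_{j,k}$ is $H_{ij}^2b_ib_j$. Hence

$$
\begin{aligned}
H_{ij}(a_i+h_ib_i)(a_j+h_jb_j)+H_{ij}^3b_ib_j
&=H_{ij}\sum_{k\ge1}\pi_k\psi_{i,k}\psi_{j,k}\\
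&=\sum_{k\ge1}\langle\Phi_{i,k},\Phi_{j,k}\rangle,
\end{aligned}\tag{6}
$$

where $\Phi_{l,k}=\sqrt{\alpha_l}\,\psi_{l,k}\,u_l^{\otimes(2k-1)}$.

**Step 3: Taking expectations.** The same moments give

$$
\sum_k\pi_k\psi_{l,k}^2=(a_l+h_lb_l)^2+t^2(1-h_l)^2b_l^2\le(|a_l|+2|b_l|)^2.
$$

By Cauchy–Schwarz, the absolute values of the terms in (6) sum to at most $(|a_i|+2|b_i|)(|a_j|+2|b_j|)$. We may therefore integrate term by term.

Given $A$, the tensor $\Phi_{l,k}$ depends only on $(X_l,Y_l)$. Thus $\Phi_{i,k}$ and $\Phi_{j,k}$ are conditionally independent and identically distributed. The conditional mean of (6) is

$$
\sum_{k\ge1}\big\|\mathbb E[\Phi_{i,k}\mid A]\big\|^2\ge0.
$$

This proves Lemma 1.

For Corollary 1, note that $(I-H)y=(I-H)e$. Therefore

$$
\|e\|^2-\|(I-H)y\|^2=\|He\|^2=\sum_ih_ie_i^2+\sum_{i\ne j}H_{ij}e_ie_j.
$$

Take expectations, and apply Lemma 1 with $a_i=e_i$ and $b=0$. $\square$

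### A.2. Proofs of Lemma 2 and Theorem 1

Since $Hf=f$, we have $y-\hat y=z-He$. Because $H$ is an orthogonal projection and $z-e=\delta$,

$$
\|z-He\|^2=\|z\|^2-\|Hz\|^2+\|H\delta\|^2,\qquad \|z\|^2-\|e\|^2=2\langle z,\delta\rangle-\|\delta\|^2.
$$

It follows that

$$
\|y-\hat y\|^2-\|e\|^2=\sum_ih_i(2z_iY_i-z_i^2)-\|(I-H)\delta\|^2-\sum_{i\ne j}H_{ij}z_iz_j.
$$

Now $2z_iY_i-z_i^2=Y_i^2-(Y_i-z_i)^2$ and $Y_i-z_i=f_i-h_iY_i$. This proves (4).

For Theorem 1, fix any $w$ with $R(w)<\infty$. Every term in (4) is integrable. By exchangeability, the left side has mean $N(\mathbb ER(\hat g_{\rm V})-R(w))$. Lemma 1 with $a_i=e_i$ and $b_i=Y_i$ gives

$$
-\mathbb E\sum_{i\ne j}H_{ij}z_iz_j\le\mathbb E\sum_{i\ne j}H_{ij}^3Y_iY_j.
$$

By (2), $|H_{ij}Y_iY_j|\le(h_iY_i^2+h_jY_j^2)/2$, and so

$$
\sum_{i\ne j}H_{ij}^3Y_iY_j\le\sum_ih_iY_i^2\sum_{j\ne i}H_{ij}^2=\sum_ih_i^2(1-h_i)Y_i^2.
$$

Drop the two nonpositive terms in (4), divide by $N$, and take the supremum over $w$. This yields (3).

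The leverage $h$ depends only on the covariates, so Assumption 1 allows us to replace $Y^2$ by $m^2$. Finally, $h^2(1-h)\le h/4$ and $\mathbb Eh\le d/N$. $\square$

### A.3. Proof of Theorem 2

After rescaling $Y$ and making a linear change of coordinates, we may take $m=1$ and $\Sigma=I$. Then $\kappa=\|X\|^2$.

**Part (1).** By (3), it suffices to show that $\mathbb E\sum_ih_i^2\le16\Lambda d$.

Let $\hat\Sigma=\mathbf X^\top\mathbf X/N$. Let $\Pi$ project onto its eigenspaces with eigenvalue below $1/2$, and let $r$ be the rank of $\Pi$. Split $h_i=X_i^\top(N\hat\Sigma)^+X_i$ as $h_i'+h_i''$, the contributions from the ranges of $I-\Pi$ and $\Pi$ respectively. Both lie in $[0,1]$, and

$$
h_i'\le\min(1,2\|X_i\|^2/N),\qquad \sum_ih_i''\le r.
$$

Since $\min(1,2s)^2\le4s\min(1,s)$ for $s\ge0$,

$$
\mathbb E\sum_ih_i^2\le2\,\mathbb E\sum_i(h_i')^2+2\,\mathbb Er\le8\Lambda d+2\,\mathbb Er.
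$$

To bound $r$, put $T=N^{-1}\sum_iX_iX_i^\top\mathbf 1\{\|X_i\|^2\le N\}$. We have $T\preceq\hat\Sigma$ and $\mathbb ET\preceq I$. Therefore

$$
\frac r2\le{\rm Tr}[\Pi(I-\hat\Sigma)]\le{\rm Tr}[I-\mathbb ET]+\sqrt r\,\|T-\mathbb ET\|_F\le\mathbb E[\kappa\mathbf 1\{\kappa>N\}]+\frac r4+\|T-\mathbb ET\|_F^2.
$$

Independence gives $\mathbb E\|T-\mathbb ET\|_F^2\le\mathbb E[\kappa^2\mathbf 1\{\kappa\le N\}]/N$. Hence $\mathbb Er\le4\Lambda d$, which proves the claim.

**Part (2).** Put $\varepsilon=\Lambda^{1/4}\le1$ and $\rho^2=1/(\varepsilon N)$. Draw the coordinates of $\theta\in\mathbb R^d$ independently from the density $\rho^{-1}\cos^2(\pi s/(2\rho))$ on $[-\rho,\rho]$. This density has Fisher information $\pi^2/\rho^2$.

Given $\theta$, let $Y\in\{-1,1\}$ have conditional mean $g_\theta(X)=\tanh(\theta^\top X)$. The Fisher information of one observation is $\mathbb E[(1-g_\theta(X)^2)XX^\top]\preceq I$.

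The van Trees inequality (Gill and Levit 1995) bounds the Bayes mean squared error of a scalar parameter below by the reciprocal of the prior information plus the mean sample information. We apply it to each coordinate, conditionally on the others. For every estimator $\hat\theta$,

$$
\mathbb E\|\hat\theta-\theta\|^2\ge\frac d{n+\pi^2/\rho^2}\ge\frac d{N(1+\pi^2\varepsilon)}.\tag{7}
$$

Clipping $\hat g$ to $[-1,1]$ does not increase its risk, so we may assume it is bounded. Let $f_\theta(x)=\theta^\top x$, and let norms of functions be taken in $L^2$ of the covariate law. With $\hat\theta=\mathbb E_X[\hat g(X)X]$, Bessel's inequality gives $\|\hat g-f_\theta\|\ge\|\hat\theta-\theta\|$. Also,

$$
\begin{aligned}
R(\hat g)-R(\theta)&=\|\hat g-f_\theta\|^2-2\langle\hat g-f_\theta,\,g_\theta-f_\theta\rangle\\
&\ge(1-\varepsilon)\|\hat g-f_\theta\|^2-\varepsilon^{-1}\|g_\theta-f_\theta\|^2.
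\end{aligned}
$$

We have $|\tanh s-s|^2\le\min(s^2,s^4)$. The coordinates of $\theta$ are independent, symmetric and bounded by $\rho$. Hence $\mathbb E_\theta(\theta^\top X)^2\le\rho^2\kappa$ and $\mathbb E_\theta(\theta^\top X)^4\le3\rho^4\kappa^2$. It follows that

$$
\mathbb E\|g_\theta-f_\theta\|^2\le\mathbb E\min(\rho^2\kappa,3\rho^4\kappa^2)\le3\varepsilon^{-2}\Lambda d/N=3\varepsilon^2d/N.
$$

Combine this with (7) and with $\inf_wR(w)\le R(\theta)$. The prior average of $\mathcal E(\hat g)$ is at least

$$
\Big(\frac{1-\varepsilon}{1+\pi^2\varepsilon}-3\varepsilon\Big)\frac dN\ge\big(1-(4+\pi^2)\varepsilon\big)\frac dN\ge(1-14\varepsilon)\frac dN.\qquad\square
$$

## B. Proofs in Section 3

*Proof of Theorem 3.* Fix $w$, and write $e=r+v$ with $r=(I-H)y$ and $v=He$. Apply Corollary 1 to a fraction $1-\tau$ of $\mathbb E\|v\|^2$:

$$
NR(w)=\mathbb E\big[\|r\|^2+\|v\|^2\big]\ge\mathbb E\sum_i\big[r_i^2+\tau v_i^2+(1-\tau)h_i(r_i+v_i)^2\big].
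$$

The minimum of the $i$th summand over $v_i\in\mathbb R$ is $(1+\omega_\tau(h_i))r_i^2$.

Under Assumption 2, $S$ is almost surely invertible, and the Sherman–Morrison formula gives $r_N=(1-h)(Y-\hat w^\top X)$. By exchangeability,

$$
\mathbb E\frac{(Y-\hat w^\top X)^2}{\sigma_\tau^2(X)}\le\inf_wR(w).
$$

Consequently,

$$
\mathcal E_{\log}(\hat p_\tau)=\frac12\mathbb E\log\sigma_\tau^2(X)+\frac12\Big(\mathbb E\frac{(Y-\hat w^\top X)^2}{\sigma_\tau^2(X)}-\inf_wR(w)\Big)\le\frac12\mathbb E\log\sigma_\tau^2(X).
$$

This is the first inequality.

For the second, use $\log(1+\omega)\ge\omega/(1+\omega)$ and $(1-\tau)^2(1+\tau)\le1$ to obtain

$$
\log(1+\omega_\tau(h))\ge\frac{(1-\tau)h}{1+(1-\tau)(1+1/\tau)h}\ge(1-\tau)h-\frac{h^2}\tau.
$$

Here $\mathbb Eh=d/N$. The inequality $-\log(1-h)\ge h+h^2/2$ then gives $\mathbb Eh^2\le2\gamma d/N$. Substituting these into the first bound completes the proof. $\square$

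## C. Proofs in Section 5

*Proof of Proposition 1.* Rescale so that $\mathbb EX^2=1$. Both $X$ and $S/n$ are bounded above and away from zero, and $\hat w$ is bounded.

**Part (1).** We have $\hat w-w^*=\sum_{i\le n}X_ie_i/S$, where the $X_ie_i$ are bounded and centered. The fourth moments of $\sqrt n(\hat w-w^*)$ are therefore bounded. The central limit theorem then gives

$$
n\,\mathcal E(\hat g_0)=n\,\mathbb E(\hat w-w^*)^2\to\mathbb E[X^2e^2].
$$

Since $h=X^2/(S+X^2)=O(1/n)$ uniformly,

$$
(Y-\hat g_c(X))^2=(Y-\hat wX)^2+2c\,h\,\hat wX\,(Y-\hat wX)+O(n^{-2}).
$$

Finally, $nh\to X^2$ and $\hat w\to w^*$ in probability, and bounded convergence gives the claim.

**Part (2).** Let $W$ be $H$ with its diagonal set to zero, so that $\hat y=Wy$. The matrix $W^2$ has diagonal entries $h_i(1-h_i)$ and off-diagonal entries $H_{ij}(1-h_i-h_j)$. Since $w^*=0$, $Y_i^2=1$ and $\sum_ih_i=1$,

$$
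N\mathcal E(\hat g_{\rm V})=\mathbb E[y^\top(W^2-2W)y]=1-\mathbb E\sum_ih_i^2-\mathbb E\sum_{i\ne j}H_{ij}(1+h_i+h_j)Y_iY_j.
$$

Bounded convergence gives $\mathbb E\sum_ih_i^2=\mathbb EX^4/N+o(1/N)$.

For a fixed pair, put $A=\sum_{l\ne i,j}X_l^2$ and $s=X_i^2+X_j^2$. Then

$$
H_{ij}(1+h_i+h_j)=X_iX_j\Big(\frac1A-\frac{s^2}{A(A+s)^2}\Big).
$$

After multiplication by $Y_iY_j$, the first term has mean zero because $\mathbb EXY=0$. The second has mean

$$
-N^{-3}\,\mathbb E[X_iY_iX_jY_js^2]+o(N^{-3})=-2N^{-3}(\mathbb EX^3Y)^2+o(N^{-3}).
$$

Summing over the $N(N-1)$ ordered pairs proves the expansion. $\square$
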